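\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gap}{\mathrm{GAP}}
\newcommand{\cO}{\mathcal{O}}

\title[A Short Proof of Early Stopping Guarantees]{A Short Proof of Early Stopping Guarantees for Learning Gaussian Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $\ell_0$-penalized likelihood estimation of a Gaussian directed acyclic graph when the optimization is stopped at a prescribed optimality gap. The main theorem of Xu, Taeb, K\"u\c{c}\"ukyavuz and Shojaie states that the resulting estimate is close to a sparse representation of the true distribution. Its proof rests on the analysis of van de Geer and B\"uhlmann, which controls all orderings of the variables simultaneously. We give a short, self-contained proof consisting of an exact expansion of the likelihood, one concentration lemma and a union bound over graphs. The error bound needs no beta-min condition, and recovery of the Markov equivalence class follows from the same inequality. Our statement makes two corrections to the original one, and we show by examples that both are necessary.
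\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Related Works}
A Gaussian distribution on $m$ variables can be written as a linear structural equation model in each of the $m!$ orderings of those variables. Score-based methods look for a sparse representation by minimizing a penalized likelihood over directed acyclic graphs. Since exact minimization is expensive, integer programming solvers are often stopped once they certify a small optimality gap. Statistical guarantees for this practice were given by \citet{K23} for equal noise variances, by \citet{X24} for arbitrary noise variances, and by \citet{Z25} for additive models. This paper concerns the second of these results.

The estimate is compared with the population parameter in the \emph{estimated} ordering. This target is random, and it may be dense even when the true graph is sparse. For the exact minimizer, \citet{vdGB} deal with randomness through bounds that hold over all orderings, and with density through a beta-min condition. \citet{X24} rescale the early-stopped solution, invoke that proof, and convert its bounds on regression coefficients and noise variances into a bound on their own parameter. A separate fixed point argument gives recovery of the Markov equivalence class. Uniform control over orderings also underlies the analyses of penalized least squares by \citet{AAZ} and of generalized linear models by \citet{DLA}.

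When the ordering is known, \citet{V10} proves oracle inequalities in Kullback--Leibler loss for sparse Cholesky factors. We work with the same loss, and with the weighted union bound that is standard in model selection \citep{BBM}.

\subsection{Our Contributions}
We prove the guarantees of \citet{X24} directly, using two observations.

First, the Kullback--Leibler loss of a candidate does not depend on an ordering, yet it dominates the squared error in every ordering compatible with the candidate. We may therefore fix one ordering for each graph before seeing the data. Second, once that ordering is fixed, the target is a single nonrandom matrix. However many nonzero entries it has, it adds only \emph{one dimension} to the linear space containing the error. Its sparsity then plays no part in the probabilistic argument.

The proof uses two textbook facts about Gaussian matrices and no lemma from the papers above. It treats coefficients and variances together, and one event gives both the error bound and recovery of the equivalence class.

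Read literally, the theorem of \citet{X24} is false in two respects. Its error bound omits a term $m/n$, which matters only for very sparse graphs, and its beta-min condition need not cover the ordering that appears in its conclusion. Theorem~\ref{thm:main} corrects these two points and otherwise has weaker assumptions. The comparison is in \S\ref{sec:theory}, and the counterexamples are in Appendix~\ref{app:examples}.

\subsection{Notations and Definitions}
For $\Gamma\in\R^{m\times m}$, put $E(\Gamma)=\{(i,j):i\ne j,\ \Gamma_{ij}\ne0\}$ and $s(\Gamma)=|E(\Gamma)|$. We identify a graph on $\{1,\dots,m\}$ with its edge set. We call $\Gamma$ \emph{admissible} if its diagonal is positive and $E(\Gamma)$ is acyclic. An \emph{ordering of} $\Gamma$ is any topological ordering of $E(\Gamma)$; in such an ordering $\Gamma$ is upper triangular. Two acyclic graphs are Markov equivalent when their skeletons and v-structures agree. We write $\langle M,N\rangle=\tr(M^\top N)$, with associated norm $\|\cdot\|_F$, and $\|\cdot\|_2$ for the spectral norm. Constants hidden by $\cO$ in a conclusion depend only on the constants in the hypotheses.

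\section{Problem setup}

\subsection{Modeling Framework}
Let $X={B^\star}^\top X+\epsilon$ with $\epsilon\sim\mathcal N(0,\Omega^\star)$. Here $\Omega^\star$ is diagonal and positive definite, and $B^\star$ has zero diagonal and an acyclic graph $E^\star$ with $s^\star\ge1$ edges. In particular $m\ge2$. Let $\Sigma^\star$ be the covariance of $X$, and put $\Gamma^\star=(I-B^\star){\Omega^\star}^{-1/2}$.

Given an ordering $\pi$, regress each $X_j$ on its predecessors. Collect the coefficients in the columns of $B_\pi$ and the residual variances in the diagonal matrix $\Omega_\pi$. Then $\Gamma_\pi=(I-B_\pi)\Omega_\pi^{-1/2}$ is admissible with ordering $\pi$; it is denoted $\tilde\Gamma^\star(\pi)$ by \citet{X24}. The residuals are uncorrelated, so
\begin{equation}\label{eq:white}
\Gamma_\pi^\top\Sigma^\star\Gamma_\pi=I,\qquad
\Gamma_\pi\Gamma_\pi^\top={\Sigma^\star}^{-1}=\Gamma^\star{\Gamma^\star}^\top .
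\end{equation}

\subsection{The Early-Stopped Estimator}
The rows of $\mathcal X\in\R^{n\times m}$ are independent copies of $X$, and $\hat\Sigma_n=\mathcal X^\top\mathcal X/n$. For admissible $\Gamma$, define
\[
\ell_n(\Gamma)=-2\sum_{j=1}^m\log\Gamma_{jj}+\tr(\Gamma^\top\hat\Sigma_n\Gamma),
\qquad F(\Gamma)=\ell_n(\Gamma)+\lambda^2s(\Gamma).
\]
Define $\ell$ like $\ell_n$, with $\Sigma^\star$ in place of $\hat\Sigma_n$. As $\det\Gamma=\prod_j\Gamma_{jj}$, both $\ell$ and $\ell_n$ depend only on $\Gamma\Gamma^\top$. The loss
\[
K(\Gamma)=\ell(\Gamma)-\ell(\Gamma^\star)
\]
is twice the Kullback--Leibler divergence $\mathrm{KL}[\mathcal N(0,\Sigma^\star)\,\|\,\mathcal N\{0,(\Gamma\Gamma^\top)^{-1}\}]$.

Take any family of acyclic graphs that contains $E^\star$; it may depend on the data. An admissible matrix is \emph{feasible} if its graph is in this family. This covers the superstructure and in-degree constraints of \citet{X24}. An \emph{early-stopped estimate} is any feasible $\hat\Gamma$ such that
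\begin{equation}\label{eq:stop}
F(\hat\Gamma)\le F(\Gamma)+\gap\qquad\text{for every feasible }\Gamma .
\end{equation}

\section{Theoretical results}\label{sec:theory}

\begin{assumption}[bounded eigenvalues]\label{a:eig}
There are constants $\underline\kappa,\bar\kappa>0$ with $\underline\kappa I\preceq\Sigma^\star\preceq\bar\kappa I$.
\end{assumption}

\begin{assumption}[faithfulness]\label{a:faith}
If $X_i$ and $X_j$ are independent given $X_S$, then $S$ d-separates $i$ and $j$ in $E^\star$.
\end{assumption}

\begin{assumption}[beta-min condition at an ordering $\pi$]\label{a:beta}
For fixed constants $\eta_0>0$ and $0\le\eta_1<1$, at least $(1-\eta_1)s(\Gamma_\pi)$ entries of $B_\pi$ exceed $\tau$ in magnitude, where $\tau^2=\{(m/s^\star)\vee1\}\log m/(n\eta_0^2)$.
\end{assumption}

Our results follow from one uniform lower bound on the likelihood. Put $C_0=800$ and $\alpha_0=(4/m)\wedge0.05$. With $J(\Gamma)=\{j:\Gamma_{jj}\ne\Gamma^\star_{jj}\}$, measure the complexity of $\Gamma$ by
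\begin{equation}\label{eq:t}
t(\Gamma)=\{2s(\Gamma)+10\}\log m+\min\{m,\ |J(\Gamma)|\log m\}.
\end{equation}

\begin{proposition}\label{prop:key}
\textup{(a)} Under Assumption~\ref{a:eig}, $K(\Gamma)\ge\underline\kappa\|\Gamma-\Gamma_\pi\|_F^2$ for every admissible $\Gamma$ and every ordering $\pi$ of $\Gamma$.

\textup{(b)} If $n\ge64m$, then with probability at least $1-22m^{-10}>1-\alpha_0$, every admissible $\Gamma$ satisfies
\begin{equation}\label{eq:key}
\ell_n(\Gamma)-\ell_n(\Gamma^\star)\ge\frac{K(\Gamma)}8-\frac{C_0\,t(\Gamma)}n .
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:key}, and deduce the main theorem in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a:eig} hold, and suppose that $n\ge64m$, $\gap=\cO(\lambda^2s^\star)$ and
\[
6C_0\frac{\log m}{n}\le\lambda^2=\cO\Bigl\{\Bigl(\frac m{s^\star}\vee1\Bigr)\frac{\log m}n\Bigr\}.
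\]
With probability greater than $1-\alpha_0$, the following hold for every early-stopped estimate $\hat\Gamma$ and every ordering $\hat\pi$ of $\hat\Gamma$.
\begin{enumerate}
\item[(a)] $\|\hat\Gamma-\Gamma_{\hat\pi}\|_F^2=\cO(\lambda^2s^\star+m/n)$ and $s(\hat\Gamma)=\cO(s^\star)$.
\item[(b)] If Assumption~\ref{a:faith} holds, and Assumption~\ref{a:beta} holds at $\hat\pi$, then $s^\star\le s(\Gamma_{\hat\pi})=\cO(s^\star)$.
\end{enumerate}
\end{theorem}

The first theorem in \S5 of \citet{X24} takes $\lambda^2\asymp\log m/n$ and the same gap. It asserts, with probability greater than $1-2\alpha_0$, that the squared error is $\cO(\lambda^2s^\star)$ and that $s(\Gamma_{\hat\pi})\asymp s^\star$. As in its proof, we understand that sparsity counts off-diagonal entries and that $n/m$ and $n\lambda^2/\log m$ exceed suitable constants. The two corrections are as follows.

\emph{The term $m/n$.} For $\lambda^2\asymp\log m/n$, part (a) is exactly the asserted bound $\cO(\lambda^2s^\star)$ whenever $m=\cO(s^\star\log m)$. For instance, this holds if $E^\star$ has no isolated node. When $s^\star\log m=o(m)$, the asserted bound fails even for the exact minimizer (Example~\ref{ex:sparse}). With the choice $\lambda^2\asymp\{(m/s^\star)\vee1\}\log m/n$ of \citet{vdGB}, part (a) gives $\cO(\lambda^2s^\star)$ for every $s^\star$.

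\emph{The scope of the beta-min condition.} \citet{vdGB} impose Assumption~\ref{a:beta} at every ordering, and then part (b) applies to every $\hat\pi$. \citet{X24} impose it only on the set $\Pi$ of orderings for which $E(\Gamma_\pi)$ lies in the superstructure. Part (b) then applies whenever $\hat\pi\in\Pi$, which is automatic for the complete superstructure. In general $\hat\pi$ can lie outside $\Pi$, and the conclusion can fail (Example~\ref{ex:star}). Part (a) is unaffected.

We do not need their assumptions on the sparsity of other representations, on the noise variances, on the row sums of $\Sigma^\star$, or on $\Sigma^\star\otimes\Sigma^\star$. A larger penalty gives exact recovery.

\begin{theorem}\label{thm:mec}
Let Assumptions~\ref{a:eig} and~\ref{a:faith} hold. Suppose that $n\ge64m$, $\gap\le c\lambda^2$ with $0<c<1$, and $(1-c)\lambda^2>17C_0s^\star\log m/n$. With probability greater than $1-\alpha_0$, every early-stopped estimate $\hat\Gamma$ and every ordering $\hat\pi$ of it satisfy
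\[
\|\hat\Gamma-\Gamma_{\hat\pi}\|_F^2\le\rho^2:=8(4\lambda^2s^\star+C_0m/n)/\underline\kappa .
\]
On the same event, if all nonzero entries of $B_{\hat\pi}$ exceed $\bar\kappa^{1/2}\rho$ in magnitude, then $E(\hat\Gamma)=E(\Gamma_{\hat\pi})$ and this graph is Markov equivalent to $E^\star$.
\end{theorem}

Appendix~\ref{app:mec} contains the proof. If the superstructure has maximum degree $d_{\max}$, then $s^\star\le d_{\max}m$, so we may take $\lambda^2\asymp d_{\max}m\log m/n$. In that case $\rho^2=\cO(\lambda^2s^\star)$, and we obtain the second theorem of \citet{X24}, with their strong beta-min condition placed at $\hat\pi$. Example~\ref{ex:star} shows that a condition on $\Pi$ alone is again insufficient.

\section{Discussion}
The argument uses $n\ge64m$ only to compare $\hat\Sigma_n$ with $\Sigma^\star$ in all directions. A condition of this form is part of the theorems of \citet{X24}, whereas \citet{vdGB} allow $m>n$. It would be useful to know whether a comparison restricted to sparse directions gives an equally short proof in that regime. Our numerical constants were chosen for ease of checking and are not recommendations for tuning.

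\appendix

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

Let $Z\in\R^{n\times m}$, with $n\ge m$, have independent standard normal entries. We use two classical facts.
\begin{enumerate}
\item[(G1)] For $u>0$, all singular values of $Z$ are within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem~II.13]{DS}.
\item[(G2)] If Borel sets $S_0,S_1\subseteq\R^{n\times m}$ are at Frobenius distance at least $d$, then $\Pr(Z\in S_0)\Pr(Z\in S_1)\le e^{-d^2/4}$. This is Markov's inequality applied to $\mathbb E\exp\{\operatorname{dist}(Z,S_0)^2/4\}\le1/\Pr(Z\in S_0)$; see \citet{M91} or \citet[Theorem~8.1]{Ball}.
\end{enumerate}

\begin{lemma}\label{lem:conc}
Let $n\ge64m$, $W=Z^\top Z/n$ and $\mathcal T=\{I/4\preceq W\preceq9I/4\}$. Then $\Pr(\mathcal T^c)\le m^{-10}$. Moreover, let $t>0$, let $P_U$ be the orthogonal projection onto a fixed subspace $U\subseteq\R^{m\times m}$ of dimension at most $2t$, and put $\xi=\|P_U(W-I)\|_F$. Then
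\[
\Pr\bigl(\mathcal T\cap\{\xi\ge10\sqrt{t/n}\}\bigr)\le2e^{-t}.
\]
\end{lemma}

\begin{proof}
Taking $u=3\sqrt m$ in (G1) gives $\Pr(\mathcal T^c)\le2e^{-9m/2}\le m^{-10}$. For a standard normal vector $z$ and $\|M\|_F=1$, we have $\mathbb E\langle M,W-I\rangle^2=\operatorname{var}(z^\top Mz)/n\le2/n$. Summing over an orthonormal basis of $U$ gives $\mathbb E\xi^2\le4t/n$. Regard
\[
S_0=\mathcal T\cap\{\xi\le4\sqrt{t/n}\},\qquad S_1=\mathcal T\cap\{\xi\ge10\sqrt{t/n}\}
\]
as sets of values of $Z$. By Markov's inequality, $\Pr(S_0)\ge3/4-m^{-10}\ge1/2$. For $Z_0\in S_0$ and $Z_1\in S_1$,
\[
6\sqrt{t/n}\le\frac{\|Z_1^\top Z_1-Z_0^\top Z_0\|_F}n
\le\frac{\|Z_1\|_2+\|Z_0\|_2}n\|Z_1-Z_0\|_F\le\frac3{\sqrt n}\|Z_1-Z_0\|_F .
\]
The two sets are thus at distance at least $2\sqrt t$, and (G2) gives $\Pr(S_1)\le2e^{-t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\pi$ be an ordering of an admissible $\Gamma$, and put
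\[
A=\Gamma_\pi^{-1}(\Gamma-\Gamma_\pi),\qquad W_\pi=\Gamma_\pi^\top\hat\Sigma_n\Gamma_\pi .
\]
Both $\Gamma$ and $\Gamma_\pi$ are triangular in the ordering $\pi$, so $1+A_{jj}=\Gamma_{jj}/(\Gamma_\pi)_{jj}>0$. Put $h=2\sum_j\{A_{jj}-\log(1+A_{jj})\}\ge0$. By \eqref{eq:white}, $\ell_n(\Gamma^\star)=\ell_n(\Gamma_\pi)$. Substituting $\Gamma=\Gamma_\pi(I+A)$ therefore gives
\begin{equation}\label{eq:expand}
\ell_n(\Gamma)-\ell_n(\Gamma^\star)=h+\tr(A^\top W_\pi A)+2\langle A,W_\pi-I\rangle .
\end{equation}
Replacing $\hat\Sigma_n$ by $\Sigma^\star$ replaces $W_\pi$ by $I$, so
\begin{equation}\label{eq:K}
K(\Gamma)=h+\|A\|_F^2 .
\end{equation}
Part (a) follows, since $\|A\|_F^2=\tr\{(\Gamma-\Gamma_\pi)^\top\Sigma^\star(\Gamma-\Gamma_\pi)\}$ by \eqref{eq:white}.

For part (b), fix an acyclic graph $E$, a set of nodes $J$, and \emph{one} topological ordering $\pi$ of $E$. Consider all admissible $\Gamma$ with $E(\Gamma)=E$ and $J(\Gamma)=J$. They share a value $t=t_{E,J}$ of \eqref{eq:t}. Writing $e_1,\dots,e_m$ for the standard basis, each difference $\Gamma-\Gamma_\pi$ lies in the span of
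\[
e_ie_j^\top\quad((i,j)\in E),\qquad e_je_j^\top\quad(j\in J),\qquad \operatorname{diag}(\Gamma^\star)-\Gamma_\pi .
\]
Hence $A$ lies in a nonrandom subspace $U$ of dimension at most $|E|+|J|+1\le2t$.

By \eqref{eq:white}, $Z=\mathcal X\Gamma_\pi$ has independent standard normal entries, so Lemma~\ref{lem:conc} applies to $W_\pi$. Its event $\mathcal T$ equals $\{\Sigma^\star/4\preceq\hat\Sigma_n\preceq9\Sigma^\star/4\}$, which is the same for all $\pi$. On $\mathcal T$, outside an event of probability at most $2e^{-t}$, equations \eqref{eq:expand} and \eqref{eq:K} give, for all these $\Gamma$,
\[
\ell_n(\Gamma)-\ell_n(\Gamma^\star)\ge h+\tfrac14\|A\|_F^2-2\xi\|A\|_F
\ge h+\tfrac18\|A\|_F^2-8\xi^2\ge\frac{K(\Gamma)}8-\frac{800\,t}n .
\]
Finally, the binomial theorem gives
\begin{align*}
\sum_{E,J}2e^{-t_{E,J}}
&\le2m^{-10}\sum_Em^{-2|E|}\sum_J\bigl(e^{-m}+m^{-|J|}\bigr)\\
&\le2m^{-10}(1+m^{-2})^{m^2}\bigl\{(2/e)^m+(1+1/m)^m\bigr\}
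\le2e(1+e)m^{-10}<21m^{-10}.
\end{align*}
Adding $\Pr(\mathcal T^c)\le m^{-10}$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The rest of the argument is deterministic. Passing from an error bound to an edge count through the beta-min condition is an idea of \citet{vdGB}. The consequences of faithfulness used here and in Appendix~\ref{app:mec} are known \citep[see][]{RU}, and we include their proofs.

\begin{proof}
Work on the event of Proposition~\ref{prop:key}(b), and write $\hat s=s(\hat\Gamma)$.

\emph{The error.} Combine \eqref{eq:key} with $F(\hat\Gamma)\le F(\Gamma^\star)+\gap$ and $C_0\log m/n\le\lambda^2/6$ to get
\[
K(\hat\Gamma)/8+\lambda^2\hat s\le\lambda^2s^\star+\gap+\lambda^2(2\hat s+10)/6+C_0m/n .
\]
Since $s^\star\ge1$, Proposition~\ref{prop:key}(a) yields
\begin{equation}\label{eq:error}
\underline\kappa\|\hat\Gamma-\Gamma_{\hat\pi}\|_F^2\le K(\hat\Gamma)\le8(3\lambda^2s^\star+\gap+C_0m/n).
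\end{equation}

\emph{The size of the estimate.} For each node $j$ that has no parent in $E(\hat\Gamma)$ and none in $E^\star$, exchange the $j$th columns of $\hat\Gamma$ and $\Gamma^\star$. Call the resulting matrices $\Gamma'$ and $\Gamma''$, respectively. Only diagonal entries move, so neither graph changes and $\Gamma''$ is feasible. As $F$ is a sum over columns,
\[
F(\Gamma')-F(\Gamma^\star)=F(\hat\Gamma)-F(\Gamma'')\le\gap .
\]
Also $|J(\Gamma')|\le\hat s+s^\star$. Applying \eqref{eq:key} to $\Gamma'$, and using $K\ge0$, we find
\begin{equation}\label{eq:size}
\lambda^2(\hat s-s^\star)\le\gap+C_0(3\hat s+s^\star+10)\log m/n .
\end{equation}
Thus $\hat s\le6s^\star+2\gap/\lambda^2$, which with \eqref{eq:error} proves (a).

\emph{The size of the target.} Residual variances are at most $\bar\kappa$, so $(\Gamma_{\hat\pi})_{ij}^2\ge(B_{\hat\pi})_{ij}^2/\bar\kappa$ for $i\ne j$. An entry of $B_{\hat\pi}$ exceeding $\tau$ in magnitude therefore either corresponds to an edge of $\hat\Gamma$ or contributes at least $\tau^2/\bar\kappa$ to the squared error. Hence
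\[
(1-\eta_1)s(\Gamma_{\hat\pi})\le\hat s+\bar\kappa\tau^{-2}\|\hat\Gamma-\Gamma_{\hat\pi}\|_F^2=\cO(s^\star),
\]
because $\lambda^2s^\star+m/n=\cO(\tau^2s^\star)$.

For the lower bound, let $i$ precede $j$ in $\hat\pi$, and let $S_{ij}$ be the set of the other predecessors of $j$. If $(B_{\hat\pi})_{ij}=0$, then $X_i$ and $X_j$ are independent given $X_{S_{ij}}$. By faithfulness, $S_{ij}$ d-separates $i$ and $j$ in $E^\star$, so they are not adjacent there. The skeleton of $E(\Gamma_{\hat\pi})$ thus contains that of $E^\star$, and $s(\Gamma_{\hat\pi})\ge s^\star$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mec}}\label{app:mec}

We follow the route suggested in Remark~3.2 of \citet{vdGB}.

\begin{proof}
On the event of Proposition~\ref{prop:key}(b), the derivations of \eqref{eq:error} and \eqref{eq:size} required of $\lambda$ only that $\lambda^2\ge6C_0\log m/n$. The error bound follows from \eqref{eq:error}. If $u=\hat s-s^\star\ge1$, then \eqref{eq:size} gives
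\[
(1-c)\lambda^2u\le C_0(3u+4s^\star+10)\log m/n\le17C_0us^\star\log m/n,
\]
contrary to the choice of $\lambda$. Hence $\hat s\le s^\star$.

Under the condition on $B_{\hat\pi}$, an edge of $\Gamma_{\hat\pi}$ missing from $\hat\Gamma$ would contribute more than $\rho^2$ to the squared error. So $E(\Gamma_{\hat\pi})\subseteq E(\hat\Gamma)$, and $s^\star\le s(\Gamma_{\hat\pi})\le\hat s\le s^\star$. The two graphs are therefore equal, and by the last paragraph of Appendix~\ref{app:main} they have the skeleton of $E^\star$.

Take a path $i-k-j$ in this skeleton, with $i,j$ nonadjacent and $i$ before $j$ in $\hat\pi$. The set $S_{ij}$ blocks this path in $E^\star$, so $k$ is a collider on it in $E^\star$ exactly when $k\notin S_{ij}$. That happens exactly when $k$ follows $j$ in $\hat\pi$, that is, when $k$ is a collider on the path in $E(\Gamma_{\hat\pi})$. The v-structures thus agree.
\end{proof}

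\section{Necessity of the two corrections}\label{app:examples}

These examples are not used in the proofs above. In both, $\Omega^\star=I$, and the feasible graphs are the acyclic graphs inside the moral graph of $E^\star$, which here is its skeleton. All assumptions of the first theorem of \citet{X24} hold, with fixed constants, at the sample sizes considered.

\begin{example}\label{ex:sparse}
Let $E^\star$ consist of $s^\star$ disjoint edges of weight $1/2$. Let $m\to\infty$ with $s^\star\log m=o(m)$, $n\ge m^2$ and $\lambda^2\asymp\log m/n$. Every nonzero entry of every $B_\pi$ is $1/2$ or $2/5$, while $\tau\to0$, so the beta-min condition holds at all orderings.

At each of the $m-2s^\star$ isolated nodes, the exact minimizer has $\hat\Gamma_{jj}=(\hat\Sigma_n)_{jj}^{-1/2}$, whereas $(\Gamma_\pi)_{jj}=1$ for every $\pi$. The variables $\sqrt n(\hat\Gamma_{jj}-1)$ are independent, with a common law tending to $\mathcal N(0,1/4)$. With probability tending to one, at least $m/4$ of them exceed $1/2$ in magnitude. The squared error is then at least $m/(16n)$, which is not $\cO(\lambda^2s^\star)$.
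\end{example}

\begin{example}\label{ex:star}
Fix $m\ge4$ and let $n\to\infty$. Let $E^\star$ be the star with edges $(1,j)$, $j\ge2$, each of weight $\delta=n^{-1/3}$. Then $s^\star=m-1$ and $\Sigma^\star\to I$. Given any set of leaves, any two of the remaining variables have positive conditional covariance, so faithfulness holds. An ordering in $\Pi$ must put node~1 first or second, since otherwise it joins its first two leaves. Its nonzero coefficients are then $\delta$ or $\delta/(1+\delta^2)$. As $\delta\sqrt n\to\infty$, both beta-min conditions of \citet{X24} hold on $\Pi$.

Consider the feasible matrix $\hat\Gamma={\Gamma^\star}^\top$, which reverses all edges. With $v=e_2+\dots+e_m$,
\[
F(\hat\Gamma)-F(\Gamma^\star)=\delta^2\bigl\{v^\top\hat\Sigma_nv-s^\star(\hat\Sigma_n)_{11}\bigr\}
=\delta^2\bigl\{(s^\star\delta)^2+\cO_P(n^{-1/2})\bigr\}=o_P(1/n).
\]
Take $\lambda^2\asymp\log m/n$ as in Theorem~\ref{thm:main}. By \eqref{eq:key}, $F(\Gamma^\star)-\inf F\le\lambda^2s^\star+C_0(10\log m+m)/n$. Hence, with probability at least $1-\alpha_0-o(1)$, $\hat\Gamma$ satisfies \eqref{eq:stop} with $\gap=2\lambda^2s^\star$. Every ordering $\hat\pi$ of $\hat\Gamma$ puts node~1 last, and the positive conditional covariances make $E(\Gamma_{\hat\pi})$ complete. Thus $s(\Gamma_{\hat\pi})/s^\star=m/2$, which is arbitrarily large.

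The same model applies to their second theorem, where $\lambda^2\asymp m^2\log m/n$. A feasible $\Gamma$ with fewer than $s^\star$ edges makes some leaf independent of node~1. Then $K(\Gamma)$ is at least twice the true mutual information of that pair, namely $\log(1+\delta^2)$, so \eqref{eq:key} gives $F(\Gamma)>F(\Gamma^\star)$ for large $n$. For a feasible $\Gamma$ with $s^\star$ edges, \eqref{eq:key} gives $F(\Gamma)\ge F(\Gamma^\star)-\cO(m\log m/n)$. If $m$ is large, $\hat\Gamma$ is therefore within $c\lambda^2$ of the optimum with probability at least $1-\alpha_0-o(1)$. Its graph has v-structures, whereas $E^\star$ has none.
\end{example}

\end{document}
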